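# The Approximate CP Rank of High-Order Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many rank-one terms are needed to approximate a real $m\times\cdots\times m$ tensor of order $K$ to relative error $\varepsilon$. Exact representation takes on the order of $R=m^K/(K(m-1)+1)$ terms, the rank at which the degrees of freedom match the number of entries. Known lower bounds for approximation are smaller by a factor of $\log K$. We close this gap by showing that the lower bounds are attained. For a typical tensor the answer is of order $R\log(1/\varepsilon)/\log(K/\varepsilon)$, and we find the exact leading constant when the terms have bounded total energy. For $\varepsilon\le 1/\log K$, the same order suffices for every tensor. The argument also determines, up to absolute constants, the VC dimension of CP classifiers and the minimax risk of CP logistic regression with bounded coefficients.

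## I. Introduction

The Canonical Polyadic (CP) decomposition is a standard way to compress a multiway array [1]. It writes a tensor $B\in(\mathbb R^m)^{\otimes K}$ as

$$B=\sum_{j=1}^r a_j\,x_{j,1}\circ\cdots\circ x_{j,K},\tag{1}$$

where the $x_{j,k}$ are unit vectors and $\circ$ is the outer product. Each term has $K(m-1)+1$ degrees of freedom, so almost every tensor needs at least

$$R=\frac{m^K}{K(m-1)+1}$$

terms. For exact decompositions this count is of the right order [2], [3].

In applications, (1) only has to hold approximately. In this paper we ask how far the rank can fall when a relative error $\varepsilon$ is allowed. For matrices, a fixed error saves only a constant factor in the worst case. We show that for tensors the saving is unbounded. As $K$ grows, every tensor can be approximated with vanishing relative error by a CP model whose parameters are a vanishing fraction of its entries.

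Approximate rank has been bounded by greedy and sampling methods, for symmetric tensors in [4] and for other decompositions in [5]. Those bounds are useful when a tensor has small nuclear norm or when the error is measured in a weak norm. For unstructured tensors and Frobenius error, we know of no earlier upper bound of order smaller than $R$. In the other direction, the covering numbers of Zhang and Kileel [6] give a lower bound of order $R/\log K$ at fixed $\varepsilon$.

The same logarithm is unresolved in learning problems. Khavari and Rabusseau [7] bound the VC dimension of rank-$r$ CP classifiers by $O(rKm\log K)$, and leave the dependence on $K$ open. The minimax lower bounds of Taki, Ghassemi, Sarwate and Bajwa [8], and their extension to tensors [9], are proportional to the degrees of freedom and contain no logarithm. For a single term, a factor $\sqrt{\log K}$ is known to occur in the spectral norm of random tensors with $m=2$ [10], and refined upper bounds appear in [11]. Our problem requires this gain from exponentially many terms at once.

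Our starting point is the method of [8]. That work draws each factor of a low-rank hypothesis separately, gives all hypotheses the same energy, and bounds the information in the data by an average over pairs of hypotheses. Its conclusion is that estimation is hard. We use the method to prove that approximation is possible. If a large rank-one term can be hidden in Gaussian noise, then the noise already contains such a term, and removing it leaves smaller Gaussian noise.

Several other ideas are borrowed. Our divergence computation follows the second moment method for spiked tensors, with the conditioning on the noise used by Perry, Wein and Bandeira [12]. Passing from a planted model to an unplanted one is familiar from [13]. Removing terms with geometrically decreasing weights parallels compression by sparse regression codes [14]. The step from random to arbitrary tensors uses Maurey's empirical method [15].

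## II. Model and Problem Formulation

Throughout, $K\ge3$, $m\ge2$, logarithms are natural, and

$$D=m^K,\qquad M=K(m-1),\qquad R=\frac{D}{M+1},\qquad \ell=\log K.$$

We identify tensors with vectors in $\mathbb R^D$ and write $\|\cdot\|$ for the Frobenius norm. The tensor $G$ has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants.

"For large $K$" means for $K\ge K_0$, where $K_0$ may depend on a tolerance $\delta$ but not on $m$, $r$ or $\varepsilon$. With $\nu=(3.2/(m+2))^K$, we will use that for each fixed $a\geq 0$,

$$D^{-1}\le\nu,\qquad (Km)^a\nu=o(0.81^K)\quad\text{uniformly in }m.\tag{2}$$

Let $\mathcal P_r$ be the closure of the set of tensors of the form (1). It is closed under scalar multiplication, and $\mathcal P_r+\mathcal P_{r'}\subset\mathcal P_{r+r'}$. Taking the closure does not change distances to the set. For any vectors $x_k,u_k$,

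$$\sum_{k=1}^K x_1\circ\cdots\circ u_k\circ\cdots\circ x_K\in\mathcal P_2,\tag{3}$$

because this tensor is the derivative of $(x_1+tu_1)\circ\cdots\circ(x_K+tu_K)$ at $t=0$.

The quantity of interest is the *approximate rank*

$$\operatorname{rank}_\varepsilon(B)=\min\{r:\operatorname{dist}(B,\mathcal P_r)\le\varepsilon\|B\|\}.$$

Numerical work usually excludes large terms that cancel. We therefore also define $\operatorname{rank}^*_\varepsilon(B)$ as the least $r$ for which some tensor (1) with $\sum_j a_j^2\le2\|B\|^2$ lies within $\varepsilon\|B\|$ of $B$.

We need two standard facts. First, a 1-Lipschitz function $F$ satisfies $\mathbb E e^{u(F(G)-\mathbb EF(G))}\le e^{u^2/2}$ for all real $u$. Consequently [16], for every random tensor $Y$,

$$|\mathbb EF(Y)-\mathbb EF(G)|\le\sqrt{2D_{KL}(Y\|G)}.\tag{4}$$

Second, if $x$ is uniform on the unit sphere of $\mathbb R^n$ with $n\geq2$, then for any fixed line through the origin,

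$$\mathbb P(\operatorname{dist}(x,\text{line})\le u)\le u^{n-1}.\tag{5}$$

Indeed, the squared distance has law $\mathrm{Beta}(\frac{n-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{n-1}2,1)$.

## III. Approximate Rank of High-Order Tensors

### A. Main Results

The first result concerns typical tensors. Since $G/\|G\|$ is uniform on the sphere, it describes all but a tiny fraction of directions.

**Theorem 1.** *Fix $\delta\in(0,1)$. For large $K$, every $m\ge2$ and every $\varepsilon\in(0,\frac12]$, with probability at least $1-e^{-\sqrt D}$,*

$$(1-\delta)R\,\frac{\log(1/\varepsilon)}{\log(K/\varepsilon)}\le\operatorname{rank}_\varepsilon(G)\le\min\Big\{(2+\delta)R\,\frac{\log(1/\varepsilon)}{\log K},\ 8R\Big\}.\tag{6}$$

*If $\varepsilon\ge K^{-4}$, then with the same probability,*

$$(2-\delta)R\,\frac{\log(1/\varepsilon)}{\log(K/\varepsilon^2)}\le\operatorname{rank}^*_\varepsilon(G)\le(2+\delta)R\,\frac{\log(1/\varepsilon)}{\log K}.\tag{7}$$

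The two sides of (6) agree up to an absolute constant for every $\varepsilon$. By (7), $\operatorname{rank}^*_\varepsilon(G)\sim 2R\log(1/\varepsilon)/\log K$ whenever $\log(1/\varepsilon)=o(\log K)$.

The second result concerns every tensor.

**Theorem 2.** *For all $K\ge3$, $m\ge2$ and $\varepsilon\in(0,\frac12]$,*

$$cR\,\frac{\log(1/\varepsilon)}{\log(K/\varepsilon)}\le\max_B\operatorname{rank}_\varepsilon(B)\le CR\,\frac{\log(1/\varepsilon)+\log\log K}{\log(K/\varepsilon)}.$$

*In particular, the two sides agree up to an absolute constant when $\varepsilon\le1/\log K$.*

The argument also identifies the quantity that replaces the degrees of freedom in learning problems.

**Corollary 1.** *Let $K\ge3$, $m\ge2$, $r\ge1$ and $V=\min\{m^K,\ rK(m-1)\log K\}$.*

*(a) The classifiers $X\mapsto\operatorname{sign}\langle B,X\rangle$ on $\mathbb R^D$, with $B$ of CP rank at most $r$, have VC dimension between $cV$ and $CV$.*

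*(b) Suppose we observe $n$ independent pairs $(X_i,y_i)$, where $X_i$ is distributed as $G$, $y_i\in\{0,1\}$, and $\mathbb P(y_i=1\mid X_i)=1/(1+e^{-\langle B,X_i\rangle})$. Over tensors $B$ of CP rank at most $r$ with $\|B\|\le1$,*

$$c\min\{1,V/n\}\le\inf_{\widehat B}\sup_B\mathbb E\|\widehat B-B\|^2\le C\min\{1,V/n\}.$$

### B. Roadmap for Theorems 1 and 2

Our hypotheses are the tensors $W=x_1\circ\cdots\circ x_K$ with independent uniform unit factors. The inner product of two hypotheses is a product of $K$ overlaps. It is large only if most pairs of factors agree, up to sign, to within about $K^{-1/2}$. This is the source of the logarithm.

We show that a hypothesis of energy $\lambda^2$ just below $M\log K$ is invisible. More precisely, $\lambda W+\rho G$ has nearly the law of $G$ when $\rho^2=1-\lambda^2/D$. By (4), one more rank-one term then multiplies the expected approximation error by $\rho$, up to an additive error. The divergence is so small that this step can be repeated exponentially many times. This proves the upper bounds in Theorem 1, and the lower bounds come from covering numbers.

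A fixed tensor need not have any large rank-one component. For Theorem 2, we first remove its large components of the form (3). We then write the remainder $U$ as $(U+\sigma G)-\sigma G$, and move from $\sigma G$ to $U+\sigma G$ in small steps. Each step is replaced by a random tensor of the form (3) with the same mean, and the noise hides the replacement. The gain survives because $\sigma$ only needs to be a power of $\log K$ times $1/\varepsilon$.

## IV. Proof of Main Results

The proofs use five lemmas, which are proved in the Appendix. The first controls the overlap of two independent hypotheses.

**Lemma 1.** *Let $x_k,x_k'$ be independent uniform unit vectors in $\mathbb R^m$. Put $t_k=\langle x_k,x_k'\rangle$ and $q_n=t_1\cdots t_n$. For large $K$ and $n\in\{K-2,K\}$,*

$$\mathbb P(|q_K|>1/K)\le(2e^2\ell/K)^{M/2},\tag{8}$$

$$\mathbb E\Big[q_n^4\exp\Big(\frac M{200}\min\{1,K|q_n|\}\Big)\Big]\le\frac{m^4\nu}D.\tag{9}$$

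The next lemma hides one rank-one term.

**Lemma 2.** *Fix $\delta\in(0,\frac12]$. Let $\lambda^2=(1-\delta)M\ell$, $s=\lambda^2/D$ and $\rho=\sqrt{1-s}$. Let $W=x_1\circ\cdots\circ x_K$ be independent of $G$. For large $K$,*

$$D_{KL}(\lambda W+\rho G\,\|\,G)\le\frac{0.81^K}{2D}.$$

For arbitrary tensors we need a second family of hypotheses. Given unit vectors $x=(x_1,\dots,x_K)$, let $P_k=x_kx_k^T$ and

$$Q_x=\sum_{k=1}^KQ_{x,k},\qquad Q_{x,k}=P_1\otimes\cdots\otimes(I-P_k)\otimes\cdots\otimes P_K.$$

The $Q_{x,k}$ are orthogonal projections with mutually orthogonal ranges. By (3), the range of $Q_x$ lies in $\mathcal P_2$. For independent uniform factors, $\mathbb EQ_x=(M/D)I$.

**Lemma 3.** *Suppose $\|U\|^2\le D$ and $\|Q_xU\|^2\le\ell M$ for every $x$. Let $Y=Q_xU$, with $x$ uniform and independent of $G$. For large $K$ and $\tau^2\ell\le1/400$,*

$$D_{KL}\big(G+\tau(Y-\mathbb EY)\,\|\,G\big)\le27\tau^4\ell M^2/D.$$

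The last two lemmas are of a standard kind. Part (a) of Lemma 4 is, up to constants, the covering bound of [6]. We prove it to obtain the leading constant. Lemma 5 combines the link between rook coverings and tensor rank [3] with a covering of the type in [17].

**Lemma 4.** *Let $0<\eta\le1$.*

*(a) Let $L(\eta)$ be the largest size of an $\eta$-separated set of unit tensors in $\mathcal P_r$. Then $\log L(\eta)\le r(M+1)(A+\log(2A))$, where $A=\log(32e(K+1)/\eta)$.*

*(b) The tensors (1) with $\sum_ja_j^2\le2$ can be covered by $(C\sqrt K/\eta)^{r(M+1)}$ balls of radius $\eta$.*

**Lemma 5.** *Every tensor lies in $\mathcal P_{\lfloor8R\rfloor}$.*

*Proof of Theorem 1.* It suffices to take $\delta\le1/4$ and prove the bounds with $C\delta$ in place of $\delta$.

*Upper bounds.* Take $\lambda,s,\rho$ from Lemma 2. Let $\mathcal C_r$ be the compact set of sums $\sum_{j=1}^r\lambda\rho^{j-1}W_j$ of unit rank-one tensors $W_j$, with $\mathcal C_0=\{0\}$. The squared weights sum to at most $\lambda^2/s=D$. Put $e_r=\mathbb E\operatorname{dist}(G,\mathcal C_r)$, so that $\sqrt{D-1}\le e_0\le\sqrt D$.

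Since $\lambda W+\rho\,\mathcal C_r\subset\mathcal C_{r+1}$,

$$\operatorname{dist}(\lambda W+\rho G,\mathcal C_{r+1})\le\rho\operatorname{dist}(G,\mathcal C_r).$$

Distance functions are 1-Lipschitz, so (4) and Lemma 2 give

$$e_{r+1}\le\rho e_r+0.9^K/\sqrt D.$$

As $1-\rho\ge s/2\ge1/D$, iteration yields

$$e_r\le\rho^re_0+(1-\rho^r)\,0.9^K\sqrt D\qquad\text{for all }r\geq0.\tag{10}$$

Suppose $\varepsilon\ge K^{-4}$, and take

$$r=\Big\lceil\frac{2(1+\delta)\log(1/\varepsilon)}s\Big\rceil\le(2+C\delta)R\,\frac{\log(1/\varepsilon)}\ell.$$

Then $\rho^r\le\varepsilon^{1+\delta}\le(1-\delta/2)\varepsilon$. By (10), for large $K$ the 2-Lipschitz function $\operatorname{dist}(G,\mathcal C_r)-\varepsilon\|G\|$ has mean at most $-\delta\varepsilon\sqrt D/3$. It is therefore positive with probability at most $e^{-\delta^2\varepsilon^2D/72}$. Also $\mathbb P(\|G\|^2<D/2)\le e^{-D/16}$.

Outside these two events, $\operatorname{rank}_\varepsilon(G)\le\operatorname{rank}^*_\varepsilon(G)\le r$. Lemma 5 gives the bound $8R$, which is the smaller term in (6) when $\varepsilon<K^{-4}$.

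*Lower bounds.* Put $\eta=\delta\varepsilon/2$. A maximal $\eta$-separated set of unit tensors in $\mathcal P_r$ is an $\eta$-net of them. If $\operatorname{rank}_\varepsilon(G)\le r$, then $G/\|G\|$ lies within $\varepsilon+\eta$ of the line through some point of this net. By (5),

$$\mathbb P(\operatorname{rank}_\varepsilon(G)\le r)\le L(\eta)(\varepsilon+\eta)^{D-1}.\tag{11}$$

For large $K$ we have $(\varepsilon+\eta)^{D-1}\le\varepsilon^{(1-\delta)D}$, and Lemma 4(a) gives

$$\log L(\eta)\le(1+\delta)r(M+1)\log(K/\varepsilon).$$

Hence (11) is at most $2^{-\delta D}$ if $r\le(1-3\delta)R\log(1/\varepsilon)/\log(K/\varepsilon)$.

For $\operatorname{rank}^*_\varepsilon$, use the centers of the balls in Lemma 4(b) as the net. This replaces $\log(K/\varepsilon)$ by $\frac12\log(K/\varepsilon^2)$. All the failure probabilities sum to at most $e^{-\sqrt D}$ for large $K$. ∎

*Proof of Theorem 2.* Inequality (11) holds for every $K$. Take $\eta=\varepsilon/2$, so that $\varepsilon+\eta\le\varepsilon^{1/3}$. By Lemma 4(a), the probability in (11) is less than one when $r\le cR\log(1/\varepsilon)/\log(K/\varepsilon)$. This is the lower bound.

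If $K$ is bounded or $\varepsilon\le1/K$, the upper bound follows from Lemma 5. Assume then that $K$ is large, $\varepsilon>1/K$ and $\|B\|^2=D$. Put

$$J=\Big\lceil\frac D{\ell M}\Big\rceil,\qquad\beta=\frac D{MJ}\le\ell,\qquad\sigma=\frac{16\ell^{3/2}}\varepsilon,\qquad\tau=\frac\beta\sigma.$$

Then $\tau^2\ell\le\varepsilon^2/256\le1/400$.

Start from $U=B$. While some $x$ has $\|Q_xU\|^2>\ell M$, replace $U$ by $U-Q_xU$. Each replacement lowers $\|U\|^2$ by more than $\ell M$, so there are at most $J$ of them. The final $U$ satisfies the hypotheses of Lemma 3, and $B-U\in\mathcal P_{2J}$.

Let $Y$ be as in Lemma 3. Then $Y\in\mathcal P_2$ and $\beta\,\mathbb EY=U/J$. For any fixed tensor $T$,

$$T+\frac UJ+\sigma\big(G+\tau(Y-\mathbb EY)\big)=T+\sigma G+\beta Y.$$

The distance from the right side to $\mathcal P_{j+2}$ is at most $\operatorname{dist}(T+\sigma G,\mathcal P_j)$. Thus (4) and Lemma 3 give

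$$\mathbb E\operatorname{dist}\Big(T+\frac UJ+\sigma G,\mathcal P_{j+2}\Big)\le\mathbb E\operatorname{dist}(T+\sigma G,\mathcal P_j)+\sigma\tau^2M\sqrt{54\ell/D}.$$

Apply this with $T=0,\,U/J,\dots,(J-1)U/J$. The $J$ error terms sum to $\beta\sqrt{54\ell D}/\sigma\le\varepsilon\sqrt D/2$. With $e_r$ as in (10) for $\delta=1/2$, we obtain

$$\mathbb E\operatorname{dist}(U+\sigma G,\mathcal P_{r+2J})\le\sigma e_r+\varepsilon\sqrt D/2.$$

Since $B=(B-U)+(U+\sigma G)-\sigma G$,

$$\operatorname{dist}(B,\mathcal P_{2r+4J})\le2\sigma e_r+\varepsilon\sqrt D/2.$$

Take $r=\lceil(2/s)\log(8\sigma/\varepsilon)\rceil$. Then $\rho^r\le\varepsilon/(8\sigma)$. Also $0.9^K\le\varepsilon/(8\sigma)$ for large $K$, because $\varepsilon>1/K$. By (10), $2\sigma e_r\le\varepsilon\sqrt D/2$. Therefore

$$\operatorname{rank}_\varepsilon(B)\le2r+4J\le CR\,\frac{\log(1/\varepsilon)+\log\ell}\ell.$$

Finally, $\log(K/\varepsilon)\le2\ell$ in this range. ∎

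## V. Discussion and Conclusion

We have determined the order of the approximate CP rank of a typical high-order tensor at every accuracy $\varepsilon\le1/2$. We have done the same for the worst tensor when $\varepsilon\le1/\log K$. Taking $\varepsilon=1/\log K$ shows that every tensor is approximated, with vanishing relative error, by a model with only $O(D\log\log K/\log K)$ parameters.

Formula (7) has an information-theoretic reading. Describing $D$ Gaussian entries to relative error $\varepsilon$ takes $D\log(1/\varepsilon)$ nats. A CP decomposition meets this rate while storing $\frac12\log K$ nats in each degree of freedom. Corollary 1 shows the statistical cost of this capacity. Minimax lower bounds proportional to the degrees of freedom, as in [9], fall short by a factor of order $\log K$ whenever $rM\log K\le D$.

Two gaps remain. If cancelling terms of arbitrary size are allowed, (6) determines the leading constant only within a factor of two at fixed $\varepsilon$. For the worst tensor and $\varepsilon>1/\log K$, the bounds in Theorem 2 differ by a factor of at most $O(\log\log K)$. Our proofs also do not supply an efficient algorithm.

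## VI. Appendix

*Proof of Lemma 1.* Let $a=(m-1)/2$. By (5), $\mathbb P(1-t_k^2\le z)\le z^a$. Hence for $u>0$,

$$\mathbb Ee^{-u(1-t_k^2)}\le\Gamma(a+1)u^{-a}\le(2a/u)^a.$$

If $|q_K|>1/K$, then $\sum_k(1-t_k^2)\le-\sum_k\log t_k^2<2\ell$. By Markov's inequality, this has probability at most $e^{2\ell u}(2a/u)^{aK}$. Taking $u=aK/\ell$ gives (8).

The moments of $t_k$ are $\mathbb Et_k^{2p}=\prod_{j=0}^{p-1}\frac{2j+1}{m+2j}$. Expanding the exponential,

$$\mathbb E\big[t_k^4e^{mt_k^2/100}\big]\le\frac3{m(m+2)}\sum_{p\ge0}\frac{5\cdot7\cdots(2p+3)}{100^p\,p!}=\frac{3\,(0.98)^{-5/2}}{m(m+2)}\le\frac{3.2}{m(m+2)}.$$

By the arithmetic–geometric mean inequality, for large $K$,

$$\frac M{200}\min\{1,K|q_n|\}\le\frac M{200}(K|q_n|)^{2/n}\le\frac{MK^{2/n}}{200n}\sum_{k\le n}t_k^2\le\frac m{100}\sum_{k\le n}t_k^2.$$

By independence, the left side of (9) is at most $\big(3.2/(m(m+2))\big)^{K-2}\le m^4\nu/D$. ∎

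*Proof of Lemma 2.* By (2), $s$ and $Ds^2$ tend to zero. Let $f_a$ be the density of $\mathcal N(a,(1-s)I)$ with respect to $\mathcal N(0,I)$. In any dimension $n$, completing the square gives

$$\int f_af_{a'}\,d\mathcal N(0,I)=(1-s^2)^{-n/2}\exp\frac{2\langle a,a'\rangle-s(\|a\|^2+\|a'\|^2)}{2(1-s^2)}.\tag{12}$$

Let $Y=\lambda W+\rho G$, let $W'$ be an independent copy of $W$, and put $q=\langle W,W'\rangle$. The divergence equals $\mathbb E\log(A_0+A_1)$, where

$$A_0=\mathbb E_{W'}\big[f_{\lambda W'}(Y)\mathbf 1_{|q|\le1/K}\big],\qquad A_1=\mathbb E_{W'}\big[f_{\lambda W'}(Y)\mathbf 1_{|q|>1/K}\big].$$

For $a,b\ge0$ we have $\log(a+b)\le a-1+2\log(1+b)$. For $b\le1$, this follows from $\log(a+b)\le a+b-1$. For $b>1$, it follows from $\log(a+b)\le a+\log b$ and $eb\le(1+b)^2$. Thus

$$D_{KL}(Y\|G)\le\mathbb EA_0-1+2\,\mathbb E\log(1+A_1).\tag{13}$$

*Small overlaps.* Put $\theta=\lambda^2/(1-s^2)$. The hypotheses have equal energy, so (12) depends on them only through $q$:

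$$\mathbb E[f_{\lambda W'}(Y)\mid W,W']=(1-s^2)^{-D/2}e^{\theta q-\theta s}\le\exp\Big(\theta q-\frac{Ds^2}{2(1-s^2)}\Big).$$

The variable $q$ is symmetric, and $\mathbb Eq^2=1/D$. For large $K$ and $|q|\le1/K$, we have $\theta|q|\le\frac M{200}\min\{1,K|q|\}$. The inequality $\cosh z\le1+z^2/2+z^4e^{|z|}$ and (9) give

$$\mathbb EA_0\le\exp\Big(\frac{\theta^2}{2D}-\frac{Ds^2}{2(1-s^2)}+\frac{\theta^4m^4\nu}D\Big)\le\exp\Big(Ds^4+\frac{\theta^4m^4\nu}D\Big).$$

The last step uses $\theta^2/(2D)=Ds^2/(2(1-s^2)^2)$. Since $Ds^4=\lambda^8/D^3$, (2) shows that $\mathbb EA_0-1\le0.81^K/(4D)$ for large $K$.

*Large overlaps.* Condition on $W$, $W'$ and $y=\langle Y,W\rangle$. The density $f_{\lambda W'}$ factors over $\mathbb RW\oplus W^\perp$. Its first factor is at most $(1-s)^{-1/2}e^{y^2/2}$. By (12) with one mean equal to zero, its second factor has conditional expectation at most $(1-s^2)^{-D/2}$. For large $K$, therefore,

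$$\mathbb E[A_1\mid W,y]\le2e^{y^2/2}\,\mathbb P(|q|>1/K).$$

Let $\alpha=\delta/2$. Since $y\sim\mathcal N(\lambda,1-s)$,

$$\mathbb Ee^{\alpha y^2/2}\le(1-\alpha)^{-1/2}\exp\frac{\alpha\lambda^2}{2(1-\alpha)},\qquad\frac{\lambda^2}{1-\alpha}\le(1-\alpha)M\ell.$$

Combine these bounds with $\log(1+b)\le b^\alpha/\alpha$, Jensen's inequality and (8). For large $K$,

$$\mathbb E\log(1+A_1)\le\frac C\alpha\exp\Big(\frac{\alpha M}2\big(\log(2e^2\ell)-\alpha\ell\big)\Big)\le e^{-2M}\le D^{-2}.$$

Substitution in (13) completes the proof. ∎

*Proof of Lemma 3.* Let $Y'=Q_{x'}U$ be an independent copy of $Y$. We first show that

$$\mathbb E\langle Y,Y'\rangle^2=\|\mathbb EYY^T\|^2\le26\,\ell M^2/D.\tag{14}$$

*Step 1: diagonalization.* We have $\mathbb EYY^T=\Phi(UU^T)$, where $\Phi(Z)=\mathbb E\,Q_xZQ_x$. Split $\mathbb R^{m\times m}$ into scalar, traceless symmetric and antisymmetric matrices. For one factor $P=P_k$,

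$$\mathbb E\,PZP=\frac{(\operatorname{tr}Z)I+Z+Z^T}{m(m+2)}.$$

With $\mu=2/(m+2)\le1/2$, this gives the following eigenvalues.

| Map | Scalar | Traceless symmetric | Antisymmetric |
|---|---|---|---|
| $m\,\mathbb E\,PZP$ | $1$ | $\mu$ | $0$ |
| $m\,\mathbb E\,PZ(I-P)$ and $m\,\mathbb E\,(I-P)ZP$ | $0$ | $1-\mu$ | $1$ |
| $m\,\mathbb E\,(I-P)Z(I-P)$ | $m-1$ | $m-2+\mu$ | $m-2$ |

Decompose $\mathbb R^{D\times D}=(\mathbb R^{m\times m})^{\otimes K}$ orthogonally by the numbers $i$ of traceless symmetric factors and $j$ of antisymmetric factors. Let $D\omega_{ij}$ be the squared norm of the $(i,j)$ component of $UU^T$. Since $UU^T$ is symmetric, only even $j$ occur.

Expanding $\Phi(Z)=\sum_{k,k'}\mathbb E\,Q_{x,k}ZQ_{x,k'}$ shows that $D\Phi$ acts on the $(i,j)$ component as a scalar $\phi_{ij}\ge0$. These scalars are

$$\phi_{i0}=(K-i)(m-1)\mu^i+i(m-2+\mu)\mu^{i-1}+i(i-1)(1-\mu)^2\mu^{i-2},$$

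$\phi_{i2}=2\mu^i$, and $\phi_{ij}=0$ for $j\ge4$. The left side of (14) equals $D^{-1}\sum\phi_{ij}^2\omega_{ij}$.

*Step 2: bounds on the components.* First,

$$\sum\phi_{ij}\omega_{ij}=\langle UU^T,\Phi(UU^T)\rangle=\mathbb E\|Y\|^4\le\ell M\,\mathbb E\|Y\|^2\le\ell M^2.\tag{15}$$

Next, let $h(x)=\langle U,x_1\circ\cdots\circ x_K\rangle$ on the product of spheres. Then $\mathbb Eh^2\le1$, $-\Delta h=Mh$ and $|\nabla h|^2=\|Q_xU\|^2\le\ell M$. Integration by parts gives $M\,\mathbb Eh^4=3\,\mathbb E[h^2|\nabla h|^2]\le3\ell M$. By the first row of the table,

$$\sum_i\mu^i\omega_{i0}=\mathbb Eh^4\le3\ell.\tag{16}$$

Finally, let $H_k$ be the $m\times m$ partial trace of $UU^T$ over all modes except $k$. Averaging over the other factors gives, for every unit $x_k$,

$$\frac{(K-1)(m-1)}{m^{K-1}}\,x_k^TH_kx_k=\mathbb E\Big[\sum_{k'\ne k}\|Q_{x,k'}U\|^2\,\Big|\,x_k\Big]\le\ell M.$$

So $\|H_k\|_{\rm op}\le2\ell m^{K-1}$. As $H_k$ is positive semidefinite with trace at most $D$,

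$$\omega_{10}\le\sum_k\frac{\|H_k\|^2}{Dm^{K-1}}\le2\ell K.\tag{17}$$

*Step 3: proof of (14).* For $i\ge2$, the last two terms of $\phi_{i0}$ sum to at most $i(i+1)2^{2-i}\le6$. Hence $\phi_{i0}\le M\mu^i+6$ for all $i\ne1$, which implies $\phi_{i0}^2\le M^2\mu^{2i}+12\phi_{i0}$. Also $\phi_{10}^2\le2M^2\mu^2+2m^2$ and $\phi_{i2}^2\le2\phi_{i2}$. By (15)–(17),

$$\sum\phi_{ij}^2\omega_{ij}\le6\ell M^2+12\ell M^2+4\ell Km^2\le26\,\ell M^2.$$

*Step 4: the divergence.* Let $\xi=\tau^2\langle Y-\mathbb EY,\,Y'-\mathbb EY\rangle$. The divergence is at most the $\chi^2$ divergence, which equals $\mathbb Ee^\xi-1$. Since $\mathbb E\xi=0$,

$$\mathbb Ee^\xi-1\le\mathbb E\xi^2+\mathbb E\big[\xi^4e^{|\xi|}\mathbf 1_{|\xi|>1}\big].\tag{18}$$

We have $0\preceq\operatorname{Cov}(Y)\preceq\mathbb EYY^T$. By (14),

$$\mathbb E\xi^2=\tau^4\|\operatorname{Cov}(Y)\|^2\le26\tau^4\ell M^2/D.$$

For the second term, let $\kappa=\|Q_xQ_{x'}\|_{\rm op}$. Each block $Q_{x,k}Q_{x',k'}$ has operator norm at most $\prod_{l\ne k,k'}|t_l|$. Therefore

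$$\kappa\le\min\Big\{1,\ K\max_{k\ne k'}\prod_{l\ne k,k'}|t_l|\Big\}.$$

We have $|\langle Y,Y'\rangle|\le\ell M\kappa$ and $0\le\langle Y,\mathbb EY\rangle=(M/D)\|Y\|^2\le\ell M^2/D$. Thus

$$|\xi|\le\tau^2\ell M\kappa+3\tau^2\ell M^2/D.$$

The last term is at most $1/2$ for large $K$. On the event $|\xi|>1$, it follows that $|\xi|\le2\tau^2\ell M\kappa\le M\kappa/200$.

Summing (9) with $n=K-2$ over the pairs $k\ne k'$ bounds the second term of (18) by $16(\tau^2\ell M)^4K^6m^4\nu/D$. By (2), this is at most $\tau^4\ell M^2/D$ for large $K$. ∎

*Proof of Lemma 4.* (a) Warren's theorem [18] states that $n\ge p$ real polynomials of degree at most $d$ in $p$ variables take at most $(4edn/p)^p$ sign patterns in $\{-1,1\}^n$.

Put $p=r(M+1)$, $L=L(\eta)$ and $z=(\log L)/p$. We may assume $z\ge1$. Draw $n=\lceil(2\pi/\eta)\log L\rceil$ independent Gaussian tensors $X_i$, so that $p\le n\le8pz/\eta$. A given pair of the $L$ separated tensors has the same signs against all the $X_i$ with probability at most $(1-\eta/\pi)^n\le L^{-2}$. Hence some choice of the $X_i$ gives $L$ distinct sign patterns with no zero entry.

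These patterns survive small perturbations. Each is therefore attained by a tensor $\sum_{j\le r}a_j\,(1,u_{j,1})\circ\cdots\circ(1,u_{j,K})$ with $u_{j,k}\in\mathbb R^{m-1}$. Its inner product with $X_i$ is a polynomial of degree at most $K+1$ in $p$ variables. Warren's theorem gives $z\le A+\log z$. Since $\log z\le z/2$, we get $z\le2A$, and then $z\le A+\log(2A)$.

(b) Round each coordinate of each factor in (1) to one of its two neighbors in $(\eta/\sqrt{Km})\mathbb Z$. Round each $a_j$ likewise in $(\eta/\sqrt r)\mathbb Z$. Make the roundings random, independent and unbiased. The rounded terms are then independent and unbiased, so the mean squared error is at most

$$\Big(\sum_ja_j^2+\frac{\eta^2}4\Big)\Big(1+\frac{\eta^2}{4K}\Big)^K-\sum_ja_j^2\le\eta^2.$$

Some rounding is thus within $\eta$ of the original tensor.

We count the roundings by volume. The rounded weight vector has norm at most $3$, which leaves $(C/\eta)^r$ possibilities. The grid cube centered at a rounded factor lies within $3\eta/(2\sqrt K)$ of the unit sphere. That shell has volume at most $(3\eta/\sqrt K)\,m2^{m-1}(5/\sqrt m)^m$. Dividing by the volume of a cube leaves at most $(C\sqrt K/\eta)^{m-1}$ possibilities for each of the $rK$ factors. ∎

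*Proof of Lemma 5.* Let $b=\lfloor\log_2(K+1)\rfloor$ and $h=\lfloor m/2\rfloor$. Choose $v_1,\dots,v_K\in\mathbb F_2^b$ that include every nonzero vector, and a surjection $(f,g):\{1,\dots,m\}\to\mathbb F_2\times\mathbb Z_h$. Give the index $(i_1,\dots,i_K)$ the label

$$\Big(\sum_kf(i_k)v_k,\ \sum_kg(i_k)\Big)\in\mathbb F_2^b\times\mathbb Z_h.$$

Any index can be given any label by changing at most one coordinate. If the first component must change by $v_k\neq0$, alter $i_k$ so as to flip $f(i_k)$ and set $g(i_k)$ as needed. Otherwise, alter $i_1$ while keeping $f(i_1)$.

The rarest label is carried by at most $D/(2^bh)\le4R$ indices. The Hamming balls of radius one around them cover all indices. A tensor supported on one such ball has the form (3), so every tensor is a sum of at most $4R$ elements of $\mathcal P_2$. ∎

*Proof of Corollary 1.* Let $\Gamma_r$ be the supremum of $\langle G,S\rangle$ over unit tensors $S\in\mathcal P_r$. We first turn (10) into a packing.

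The ratio $\gamma=\Gamma_r/\|G\|$ is independent of $\|G\|$, and

$$\operatorname{dist}(G,\mathcal P_r)=\|G\|\sqrt{1-\gamma^2}\ge\|G\|(1-\gamma^2).$$

For large $K$, (10) with $\delta=1/2$ gives $\mathbb E\gamma^2\ge(1-\rho^r)/2$. Hence $\mathbb E\Gamma_r^2=D\,\mathbb E\gamma^2\ge cV$. For bounded $K$ the same bound holds, because $\mathcal P_r$ contains a subspace of dimension $\min\{D,rm\}$. Since $\operatorname{Var}\Gamma_r\le1$ and $\mathbb E\Gamma_r\ge\sqrt{2/\pi}$, we get $\mathbb E\Gamma_r\ge c\sqrt V$.

Lemma 4(a) and the volume bound $L(\eta)\le(3/\eta)^D$ give $\log L(\eta)\le CV\log(2/\eta)$. Dudley's inequality [19], started from an $\eta_0$-net, states that

$$\mathbb E\Gamma_r\le\sqrt{2\log L(\eta_0)}+C\int_0^{\eta_0}\sqrt{\log L(\eta)}\,d\eta.$$

For a small absolute constant $\eta_0$, it follows that

$$\log L(\eta_0)\ge cV,\qquad\mathbb E\Gamma_r^2\le CV.\tag{19}$$

After a small perturbation, we have $L\ge\max\{4,e^{cV}\}$ unit tensors $S_l$ of CP rank at most $r$, at mutual distance at least $\eta_0/2$.

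(a) On a Gaussian input, the classifiers of two different $S_l$ disagree with probability at least $u=\eta_0/(2\pi)$. By Haussler's theorem [20], a class of VC dimension $v$ has at most $e(v+1)(2e/u)^v$ members whose pairwise disagreements are at least $u$. As $v\geq1$, this gives $v\ge cV$. For the upper bound, $v\le D$, and Warren's theorem gives $v\le CrM\ell$ as in [7].

(b) Use the hypotheses $aS_l$ with $a^2=\min\{1,(\log L)/(2n)\}$. The function $\log(1+e^z)$ has second derivative at most $1/4$. The divergence between two hypotheses is therefore at most

$$na^2\|S_l-S_{l'}\|^2/8\le(\log L)/4.$$

By Fano's inequality, every decoder errs with probability at least $1/4$. The risk is thus at least $ca^2$.

For the upper bound we use the estimator of Plan, Vershynin and Yudovina [21]. Write $B=tS$ with $\|S\|=1$ and $0\le t\le1$. The statistic $Z=\frac1n\sum_i(2y_i-1)X_i$ has mean $\psi(t)S$, where $\psi(t)=\mathbb E[g\tanh(tg/2)]$ for $g\sim\mathcal N(0,1)$. Its component along $S$ has variance at most $1/n$. Its component in $S^\perp$ is $\mathcal N(0,I/n)$.

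Let $\widehat Z$ be a nearest point to $Z$ in $\mathcal P_r$. Since $\mathbb EZ\in\mathcal P_r$,

$$\|\widehat Z-\mathbb EZ\|\le2\sup\{\langle Z-\mathbb EZ,S'\rangle:S'\in\mathcal P_{2r},\ \|S'\|=1\}.$$

By (19) at rank $2r$, $\mathbb E\|\widehat Z-\mathbb EZ\|^2\le CV/n$.

We have $\psi(0)=0$ and $\psi'\ge c$ on $[0,1]$. The map $\psi(t)S\mapsto tS$ is therefore $C$-Lipschitz on the ball of radius $\psi(1)$. Projecting $\widehat Z$ onto that ball and applying this map gives risk at most $CV/n$. The zero estimator has risk at most $1$. ∎

## References

[1] T. G. Kolda and B. W. Bader, "Tensor decompositions and applications," *SIAM Review*, vol. 51, 2009.

[2] H. Abo, G. Ottaviani, and C. Peterson, "Induction for secant varieties of Segre varieties," *Trans. Amer. Math. Soc.*, vol. 361, 2009.

[3] M. V. Catalisano, A. V. Geramita, and A. Gimigliano, "Ranks of tensors, secant varieties of Segre varieties and fat points," *Linear Algebra Appl.*, vol. 355, 2002.

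[4] A. A. Ergür, J. Rebollo Bueno, and P. Valettas, "Approximate real symmetric tensor rank," *Arnold Math. J.*, 2023.

[5] G. De las Cuevas, A. Klingler, and T. Netzer, "Approximate tensor decompositions: Disappearance of many separations," *J. Math. Phys.*, vol. 62, 2021.

[6] Y. Zhang and J. Kileel, "Covering number of real algebraic varieties and beyond: Improved bounds and applications," arXiv:2311.05116, 2023.

[7] B. Khavari and G. Rabusseau, "Lower and upper bounds on the VC-dimension of tensor network models," arXiv:2106.11827, 2021.

[8] B. Taki, M. Ghassemi, A. D. Sarwate, and W. U. Bajwa, "A minimax lower bound for low-rank matrix-variate logistic regression," arXiv:2105.14673, 2021.

[9] B. Taki, A. D. Sarwate, and W. U. Bajwa, "Structured low-rank tensors for generalized linear models," *Trans. Machine Learning Research*, 2023.

[10] G. Aubrun and S. J. Szarek, *Alice and Bob Meet Banach*. American Mathematical Society, 2017.

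[11] S. Dartois and B. McKenna, "Injective norm of real and complex random tensors I: From spin glasses to geometric entanglement," arXiv:2404.03627, 2024.

[12] A. Perry, A. S. Wein, and A. S. Bandeira, "Statistical limits of spiked tensor models," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 56, 2020.

[13] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," in *Proc. FOCS*, 2008.

[14] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[15] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[16] S. G. Bobkov and F. Götze, "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," *J. Funct. Anal.*, vol. 163, 1999.

[17] A. Blokhuis and C. W. H. Lam, "More coverings by rook domains," *J. Combin. Theory Ser. A*, vol. 36, 1984.

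[18] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.

[21] Y. Plan, R. Vershynin, and E. Yudovina, "High-dimensional estimation with geometric constraints," *Information and Inference*, vol. 6, 2017.
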